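# Common Information Based Markov Perfect Equilibria Are PSPACE-Hard to Approximate in Finite-Horizon Games with Two Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon nonzero-sum games are considered in which two controllers move alternately, share all their information, and steer a two-valued hidden state through time-varying transition probabilities. The backward induction of Nayyar, Gupta, Langbort and Başar finds a common information based Markov perfect equilibrium of such a game in exponentially many steps. It is shown that finding even the first action of such an equilibrium is PSPACE-hard. This holds with at most six actions per stage, costs in $[-5,20]$, behavioral strategies, and a fixed tolerance of $10^{-6}$ in every subgame. Further, without any complexity assumption, there are games in which every such approximate equilibrium switches its action exponentially often, in terms of the horizon, as the belief increases. In contrast, approximate subgame perfect equilibria of these games can be found in polynomial time, as can approximate Markov perfect equilibria of teams and zero-sum games. The difficulty thus comes from requiring strategies to depend on the past only through the belief.

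## I. Introduction

In a stochastic game with a hidden state, the controllers' common information grows with time, and it is natural to summarize it by a conditional belief. Nayyar, Gupta, Langbort and Başar [1] showed that, when this belief is strategy independent, backward induction over beliefs yields an equilibrium. We abbreviate their solution concept, common information based Markov perfect equilibrium, to CIMPE. Their algorithm solves one static game for each reachable belief, and there may be exponentially many such beliefs. They ask what features of a finite game would allow these static games to be solved for all beliefs at once [1, Sec. VII].

When the number of states grows, the problem is already PSPACE-hard for one controller [2], and this hardness carries over to approximate Nash equilibria under information sharing [3]. Under observability or forgetting conditions, approximate equilibria can be built from windows of recent data [3], [4], [5]. For a small state space, one may instead quantize the belief. This succeeds for one controller [6] and, under weak continuity, for teams and zero-sum games [7]. The nonzero-sum results of [7] need setwise continuity, which belief dynamics generally lack.

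Is an approximate CIMPE easy to find when the belief is a single number? We show that it is not. For two-state games with alternating moves, time-varying transitions and a fixed tolerance in every subgame, we prove the following.

1. Finding the first action of an approximate CIMPE is PSPACE-hard (Theorem 1). Polynomial space suffices even for an exact one (Theorem 3).
2. In some games of horizon $T$, every approximate CIMPE needs $2^{\Omega(T)}$ intervals of beliefs. Polynomial-size circuits cannot always represent one either, unless PSPACE $\subseteq$ P/poly (Theorem 2).
3. The problem can be solved in polynomial time if the Markov requirement is dropped, or if the costs are identical or opposite (Theorem 3).

The lower bounds hold with no observations, and also in games that are observable in the sense of [3], [4]. We know of no earlier hardness result for CIMPE with both the number of states and the accuracy fixed.

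The main obstacle is that costs are linear in the belief, and the belief updates in these games never increase distances. At fixed accuracy, costs therefore cannot distinguish exponentially close beliefs. Our basic observation is that the Markov requirement forces the controllers to distinguish them anyway. Histories with the same belief must have the same continuation. We use this to turn a blurred threshold into an exponentially sharp one, at a location that the equilibrium is free to choose. We then carry out a computation whose answer does not depend on that location.

The closest results in spirit are [8], [9], where stationarity makes approximate equilibria of fully observed turn-based games PPAD-hard. Those games have growing state spaces, and their finite-horizon versions are easy. We borrow from them the use of alternating decisions as logic gates. Levy's first example of nonexistence of stationary equilibria [10] also exploits histories that merge into one state, but its state dynamics are expanding. The device of allowing undetermined values while keeping most copies Boolean is familiar from [11]. Our starting problem is quantified subset sum [12], [13].

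### A. Notation

Subscripts denote time and superscripts denote controllers. A belief is identified with the probability that it assigns to state $1$. When describing sets of integers, $[a,b]$ means $\{a,\dots,b\}$. Throughout, $\varepsilon_0=10^{-6}$.

### B. Organization

Section II describes the model, and Section III constructs the hard games. Section IV proves the lower bounds and Section V gives the upper bounds. Section VI discusses the role of the assumptions, and Section VII concludes. The longer proofs are in the appendices.

## II. The Two-State Game

### A. The Dynamic System and the Data Available to Controllers

The state is $X_t\in\{0,1\}$, $t=1,\dots,T$, with $\mathbb P(X_1=1)=\pi_1$. The *mover* is controller 1 at odd times and controller 2 at even times. The mover selects $U_t$ from a finite set $\mathcal U_t$ while the other controller waits. Controller $i$ pays $c^i_t(X_t,U_t)\in[-20,20]$, and the state evolves according to
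$$\mathbb P(X_{t+1}=1\mid X_t=x,\,U_t=u)=p_t(x,u).$$
With probability $\lambda\in[0,1)$, independently of everything else, the new state is then announced. Both controllers know all past actions and announcements, and nothing more. Each minimizes its expected total cost.

We call this a *two-state game*. Its data are rational numbers written in binary and listed stage by stage. It is a symmetric information game in the sense of [1, Sec. III-F], so both assumptions of [1] hold. The time index on the costs can be absorbed into the names of the actions.

### B. Beliefs and Approximate Equilibria

If $u$ is played at belief $\pi$, let
$$\pi'=F_t(\pi,u):=(1-\pi)\,p_t(0,u)+\pi\,p_t(1,u).$$
The expectation of a function $v$ of the next belief is
$$(\mathcal Ev)(\pi'):=(1-\lambda)\,v(\pi')+\lambda\pi'\,v(1)+\lambda(1-\pi')\,v(0).$$
A history, or its belief, is *reachable* if it has positive probability under some strategy profile.

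**Definition 1.** A behavioral strategy profile is *$\varepsilon$-subgame perfect* if, after every reachable history, neither controller can reduce its expected remaining cost by more than $\varepsilon$ by deviating. It is an *$\varepsilon$-CIMPE* if, in addition, the distribution of each $U_t$ depends only on $t$ and the current belief.

For $\varepsilon=0$, this is the solution concept of [1].

## III. A Family of Two-State Games

### A. Quantified Subset Sum

An *instance* consists of positive integers $a_1,\dots,a_n$ and quantifiers $Q_1,\dots,Q_n\in\{\exists,\forall\}$, with $n\ge1$. An integer $\tau$ is *winning* if
$$Q_1b_1\in\{0,1\}\ \cdots\ Q_nb_n\in\{0,1\}:\quad \sum_i a_ib_i=\tau .$$
Let $A_\exists$ and $A_\forall$ be the sums of the weights with each quantifier, and let $A=A_\exists+A_\forall$. Every winning integer lies in $[0,A]$.

By a *formula* we mean a quantified Boolean formula with prefix $\exists\forall\exists\cdots$ whose matrix is a conjunction of clauses of at most three literals. Deciding the truth of formulas is PSPACE-complete [14]. We need the usual reduction to quantified subset sum, in a form where the formula affects only the target.

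**Lemma 1.** One can compute from $v$ an instance, and from each formula $\Phi$ with $v$ variables an integer $\tau(\Phi)$, such that $\Phi$ is true if and only if $\tau(\Phi)$ is winning. The computations take time polynomial in $v$ and the length of $\Phi$.

*Proof.* See Appendix A. ∎

### B. The Stages

Fix $\lambda\in[0,10^{-3}]$, an instance, and a target $\tau\in[0,A]$. Let $L$ be the least power of two with $L\ge64A$, and put
$$\ell=-6A-A_\exists,\qquad r=-3A-A_\forall .$$

Every stage has an action called *reset*, which costs both controllers nothing and sets the next state to $1$. The other actions are called *moves*. A move is a triple $(d,\varphi,\rho)$. It costs the mover $\varphi+20X_t$ and the waiting controller $\rho$. The integer $d\ge0$ is its *shift*. We use four kinds of stage.

| Stage | Moves $(d,\varphi,\rho)$ |
|---|---|
| NAND$(B)$, where $0\in B$ | $(d,-5,20)$ for $d\in B$ |
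| REFINE$(h)$ | $(jh,\ j-5,\ 20)$ for $j=0,\dots,4$ |
| SPLIT | $(4\kappa_j,\ j-5,\ \rho_j)$ for $j=0,\dots,3$ |
| FINAL | $(0,\,-1/50,\,20)$ |

Here $(\kappa_j)=(0,1,3A,6A+1)$ and $(\rho_j)=(0,20,0,20)$. We also use three abbreviations.

- NOT is NAND$(\{0\})$.
- OR$(a)$ is NAND$(\{0,4a\})$ followed by NOT.
- AND$(a)$ is NOT followed by NAND$(\{0,4a\})$.

### C. The Game H

In order of play, the game **H** consists of the following blocks.

1. NAND$(\{0,1\})$, NAND$(\{0,2\})$.
2. OR$(1)$, OR$(2)$, OR$(4)$, …, OR$(2L)$.
3. NOT, NAND$(\{0,\ 4(r-\ell),\ 4(-\tau-\ell)\})$.
4. For $i=1,\dots,n$: OR$(a_i)$ if $Q_i=\exists$, and AND$(a_i)$ if $Q_i=\forall$.
5. SPLIT.
6. For $h=1,2,4,\dots,L/2$: NOT, REFINE$(h)$.
7. FINAL.

The horizon is $T=2n+4\log_2L+10$. There are at most six actions per stage, and all costs lie in $[-5,20]$.

Let $N_t$ be the sum of the largest shifts of stages $1,\dots,t-1$, and let $D_t=10^4L-N_T+N_t$. We take $\pi_1=0$. For a move $u$ with shift $d$ at time $t<T$, we set
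$$p_t(x,u)=\frac{D_tx+d}{D_{t+1}},\qquad\text{so that}\qquad F_t\Big(\frac y{D_t},u\Big)=\frac{y+d}{D_{t+1}}. \tag{1}$$
A *position* at time $t$ is an integer $y\in[0,N_t]$. It stands for the belief $y/D_t$.

**Lemma 2.** The numbers $p_t(x,u)$ in (1) are probabilities. Every position is reachable and has belief at most $1/400$. The belief $1$ is reachable at all $t\ge2$. From block 3 onward, $N_t\ge16L-1$.

*Proof.* The largest shifts sum to $16L-1$ in blocks 1 and 2, to at most $28A+4A+28A\le L$ in blocks 3 to 5, and to less than $4L$ in block 6. Hence $N_T\le21L$, $D_t\ge9979L$, and $y/D_t<1/400$. Also $D_t+d\le D_{t+1}$.

Every stage allows shift $0$, and its largest shift is at most $N_t+1$. All positions are therefore reachable, by induction on $t$. A reset reaches belief $1$. ∎

## IV. Main Results

In Subsections A to C we fix an arbitrary $\varepsilon_0$-CIMPE of **H** and analyze it backward in time.

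### A. Relative Costs

Let $V^i_t(\pi)$ be the expected remaining cost of controller $i$ at a reachable belief $\pi$, with $V^i_{T+1}=0$. This is well defined because the profile is Markov. If $i$ moves and $i'$ waits at time $t$, put
$$m_t(\pi)=V^i_t(\pi)-V^i_{t+1}(1),\qquad w_t(\pi)=V^{i'}_t(\pi)-V^{i'}_{t+1}(1).$$
Let $m_t(\pi,u)$ and $w_t(\pi,u)$ be the same quantities when $u$ is played at time $t$ and the profile is followed afterward. Their averages under the mover's strategy are $m_t(\pi)$ and $w_t(\pi)$.

Both quantities vanish when $u$ is reset. For a move $u=(d,\varphi,\rho)$ at time $t<T$, with $\pi'=F_t(\pi,u)$, the alternation of roles gives
$$\begin{aligned} m_t(\pi,u)&=\varphi+20\pi+(\mathcal Ew_{t+1})(\pi')-w_{t+1}(1),\\ w_t(\pi,u)&=\rho+(\mathcal Em_{t+1})(\pi')-m_{t+1}(1).\end{aligned}\tag{2}$$
The mover can deviate at time $t$ alone, so $m_t(\pi)\le\min_um_t(\pi,u)+\varepsilon_0$. In particular, for every $g>0$,
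$$\mathbb P\Big(m_t(\pi,U_t)\ge\min_u m_t(\pi,u)+g\Big)\le\varepsilon_0/g, \tag{3}$$
where $U_t$ is drawn from the mover's strategy at $\pi$.

We use square brackets for evaluation at positions, as in $w_t[y]=w_t(y/D_t)$.

**Lemma 3.** At every reachable belief, every move satisfies $-6\le w_t(\pi,u)\le21$, and $w_t(\pi,u)\ge7$ if $\rho=20$. In particular, $w_t\ge0$ except at the SPLIT stage. For $t<T$, every position $y$ and move $u=(d,\varphi,\rho)$ satisfy
$$\big|m_t[y,u]-\varphi-w_{t+1}[y+d]\big|\le0.1,\qquad \big|w_t[y,u]-\rho-m_{t+1}[y+d]\big|\le0.02. \tag{4}$$

*Proof.* See Appendix B. ∎

**Definition 2.** Position $y$ at time $t$ is *on* if $w_t[y]\ge6$, and *off* if $|w_t[y]|\le0.1$. A position may be neither.

**Lemma 4.** Let stage $t$ be a NAND or REFINE stage, and let $q(y)$ be the minimum of $\varphi+w_{t+1}[y+d]$ over its moves.

(a) If $q(y)\le-1/2$, then $y$ is on and reset has probability at most $0.01$ there.

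(b) If $q(y)\ge1/2$, then $y$ is off and reset has probability at least $0.99$ there.

At a stage NAND$(B)$, case (a) holds if some $y+d$ with $d\in B$ is off at time $t+1$. Case (b) holds if all these positions are on.

*Proof.* In case (a), by (4), some move beats reset by at least $0.4$. By (3), reset has probability at most $2.5\varepsilon_0$, so $w_t[y]\ge7(1-2.5\varepsilon_0)\ge6$. In case (b), the moves together have probability at most $2.5\varepsilon_0$, so $0\le w_t[y]\le52.5\varepsilon_0$. At a NAND stage, the two hypotheses give $q(y)\le-4.9$ and $q(y)\ge1$ respectively. ∎

### B. Sharpening a Threshold

**Definition 3.** Time $t$ has an *$s$-front* if each residue class modulo $s$ contains an integer $e\in[2L+5s,\,10L]$, called its *edge*, such that the positions $y$ of that class are on for $y\le e$ and off for $y\ge e+2s$.

Thus each class has at most one undetermined position, although different classes may have different edges. The next lemma is the central step.

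**Lemma 5.** Time $T$ has an $L$-front. If stage $t$ is REFINE$(h)$ and time $t+1$ has a $2h$-front, then time $t-1$ has an $h$-front. Consequently, the first stage of block 6 has a $1$-front.

*Proof.* See Appendix C. ∎

The idea is that REFINE charges one unit for each step of length $h$. Just below the edge, all positions of a class see the same undetermined continuation costs. The cost of the best move across the edge therefore rises by one unit from each position to the next lower one, whatever those continuation costs are. Only one position can leave the mover nearly indifferent.

### C. Computing Relative to the Edge

Let $e\in[2L,10L]$ be the edge of the $1$-front, and fix $z\in\{e-2,e-1,e\}$. A stage *displays* a set $S\subseteq\mathbb Z$ if each of its positions $z+4k$ is on for $k\in S$ and off for $k\notin S$. The class of $z$ modulo $4$ avoids $e+1$, so the first stage of block 6 displays $\{k:k\le0\}$.

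SPLIT converts this half-line into a point and a long interval. Block 4 expands the point into a table of the winning integers. The interval serves as a landmark, by which block 3 locates the entry for $\tau$ without knowing $z$.

**Lemma 6.** For each of the three choices of $z$:

(a) every stage of block 4 displays a set, and its first stage displays
$$S=[\ell,r]\cup\{-\tau':\tau'\text{ is winning}\};$$

(b) the first stage of block 3 displays $\{\ell\}$ if $\tau$ is winning, and $\emptyset$ otherwise.

*Proof.* See Appendix D. ∎

### D. The Lower Bounds

**Theorem 1.** Fix a rational $\lambda\in[0,10^{-3}]$. From a formula $\Phi$, one can construct in polynomial time a two-state game with announcement probability $\lambda$, at most six actions per stage and costs in $[-5,20]$, with the following property. In every $\varepsilon_0$-CIMPE, the probability of reset at time $1$ is at most $0.01$ if $\Phi$ is true, and at least $0.99$ if $\Phi$ is false.

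Hence it is PSPACE-hard to compute the first-stage action probabilities of any $\varepsilon_0$-CIMPE, even to within $1/4$.

*Proof.* Apply Lemma 1. If $\tau(\Phi)\notin[0,A]$, then $\Phi$ is false, and we substitute the instance $n=1$, $a_1=2$, $Q_1=\exists$ with target $1$. Construct **H**. Its horizon and the lengths of its numbers are polynomial in the length of $\Phi$.

Fix one of the three values of $z$. By Lemmas 4 and 6(b), block 2 makes time $3$ display $[\ell-4L+1,\ \ell]$ if $\tau$ is winning, and $\emptyset$ otherwise. We have $L\le z+4\ell\le10L$. The position in $\{0,1,2,3\}$ congruent to $z$ modulo $4$ is therefore on in the first case and off in the second.

The three values of $z$ are distinct modulo $4$. So at least three of the four positions at time $3$ carry the correct answer.

If $\tau$ is winning, one of the pairs $\{0,2\}$ and $\{1,3\}$ is entirely on. Then position $0$ or $1$ is off at time $2$, and Lemma 4(a) applies at time $1$. If $\tau$ is not winning, each pair contains a position that is off. Then both positions at time $2$ are on, and Lemma 4(b) applies at time $1$. ∎

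**Theorem 2.** Fix a rational $\lambda\in[0,10^{-3}]$, and consider two-state games with this $\lambda$, at most six actions per stage and costs in $[-5,20]$.

(a) For each $n\ge1$, there are such a game, with $T\le6n+38$ and numbers of $O(n)$ bits, and a time $t$, with the following property. For every $\varepsilon_0$-CIMPE, there are $2^n$ increasing reachable beliefs at time $t$ along which the probability of reset is alternately at most $0.01$ and at least $0.99$.

(b) Suppose every such game has an $\varepsilon_0$-CIMPE whose action probabilities are computed to within $1/4$, from the time and the exact reachable belief, by a Boolean circuit of size polynomial in the size of the game. Then PSPACE $\subseteq$ P/poly.

*Proof.* Take $\tau=0$, and let $t$ be the first stage of block 4. This is a NAND stage whose successor displays a set. For $\tau'\in[0,A]$, the integer $z-4\tau'$ is a position at time $t$. By Lemmas 4 and 6(a), the probability of reset there is at most $0.01$ if $\tau'$ is winning, and at least $0.99$ otherwise.

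For (a), let $a_i=2^i$ and $Q_i=\exists$ for all $i$. The winning integers are the even numbers in $[0,2^{n+1}-2]$. Also $L\le2^{n+7}$, so $T\le6n+38$.

For (b), use the instance of Lemma 1 for $v$ variables, and take $z$ and the circuit as advice. Given $\Phi$, answer false if $\tau(\Phi)\notin[0,A]$. Otherwise evaluate the circuit at time $t$ and belief $(z-4\tau(\Phi))/D_t$, and compare the reset probability with $1/2$. ∎

In the games of part (a), an $\varepsilon_0$-CIMPE that is constant on the cells of an interval partition of the beliefs needs at least $2^{(T-38)/6}$ cells. These games have $2^{O(T)}$ histories. For such representations, the exponential count in [1] is thus optimal up to the constant in the exponent.

## V. Upper Bounds

The following bounds use standard rounding and depth-first arguments. They identify the source of the hardness.

**Theorem 3.** Let a two-state game and a rational $\varepsilon\in(0,1)$ be given.

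(a) A pure $\varepsilon$-subgame perfect profile can be computed in time polynomial in the size of the game and $1/\varepsilon$.

(b) If $c^1_t=c^2_t$ for all $t$, or $c^1_t=-c^2_t$ for all $t$, then the same is true of a pure $\varepsilon$-CIMPE. At each time it is constant on each of $O(T^3/\varepsilon)$ intervals that partition the beliefs.

(c) The actions of one exact pure CIMPE can be computed in polynomial space.

*Proof.* See Appendix E. ∎

By part (c), distinguishing the two cases of Theorem 1 is PSPACE-complete.

## VI. Discussion

### A. Importance of the Markov Requirement

Parts (a) and (b) of Theorem 3 use the same table of actions. In (a), the table is indexed by a filter that is rounded after every update. In (b), it is indexed by the rounded true belief. The two indices are always close, but only the second is a function of the belief.

In teams and zero-sum games, the value function is Lipschitz, so either index will do. In nonzero-sum games, a choice that hardly matters to the mover can matter greatly to the other controller. By Theorem 2, in general no table of subexponential size works with the second index.

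The hardness in Theorem 1 relies on many histories having exactly the same belief. If all histories had different beliefs, the Markov requirement would be vacuous. These coincidences are also the first source of savings suggested in [1, Sec. VII], namely that there can be fewer beliefs than histories.

### B. The Case of Observable Games

For $\lambda=10^{-3}$, two state distributions at $\ell_1$ distance $\delta$ induce announcement distributions at distance $10^{-3}\delta$. The games are thus observable with a fixed constant. The quasi-polynomial planning results of [3], [4], which allow strategies to use recent history, therefore cannot be extended to $\varepsilon_0$-CIMPE unless PSPACE has quasi-polynomial time algorithms.

## VII. Concluding Remarks

Strategy independence makes the common belief an exact Markov state, and thereby makes backward induction possible. We have shown that insisting on this state can raise the complexity of approximate equilibrium from polynomial time to PSPACE-hardness, with only two hidden states and no private information.

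The construction uses time-varying transitions and the equilibrium conditions at beliefs off the equilibrium path. It does not settle the complexity for time-invariant or uniformly mixing transition kernels, or for belief-based Nash equilibria that need not be subgame perfect.

## Appendix A: Proof of Lemma 1

List all $O(v^3)$ clauses $C$ with at most three literals. For each one, append existential binary variables $\sigma_C,s_{C,1},s_{C,2},s_{C,3}$ to the end of the prefix. Impose the two equations
$$\#\{\text{true literals of }C\}+\sigma_C+s_{C,1}+s_{C,2}+s_{C,3}=4,\qquad \sigma_C=\mathbb 1_{\{C\text{ does not occur in }\Phi\}}.$$
For a given assignment of the original variables, the system is solvable exactly when all clauses of $\Phi$ are satisfied.

Each left side is an affine function of the variables with values in $[0,7]$, and each right side lies in $[0,4]$. Multiplying the equations by distinct powers of ten and adding therefore gives one equivalent equation. Its coefficients depend only on $v$.

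Replace each variable $b$ that has a negative coefficient by $1-b$, keeping its quantifier. Delete variables with coefficient zero, and move all constants to the right side. That side is $\tau(\Phi)$. ∎

## Appendix B: Proof of Lemma 3

We prove the following at all reachable beliefs, by backward induction.

1. $-12\le m_t\le\varepsilon_0$, and $m_t\ge-5.5$ unless stage $t+1$ is SPLIT.
2. The bounds on $w_t(\pi,u)$ stated in the lemma hold. Hence $-6\le w_t\le21$, and $w_t\ge0$ unless stage $t$ is SPLIT.
3. For $t\ge2$, both $|m_t(1)|$ and $|w_t(1)|$ are at most $21\varepsilon_0$.

The bound $m_t\le\varepsilon_0$ always holds, because reset is available. At time $T$, the only move has $m_T(\pi,u)=20\pi-1/50$ and $w_T(\pi,u)=20$. This gives claims 1 and 2.

Let $t<T$. By (2) and the induction hypothesis, every move satisfies
$$m_t(\pi,u)\ge20\pi-5+\min w_{t+1}-21\varepsilon_0. \tag{5}$$
This proves claim 1.

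Next, (2) gives $w_t(\pi,u)\le20+22\varepsilon_0\le21$. If $\rho=20$, it gives $w_t(\pi,u)\ge20-12-21\varepsilon_0\ge7$. If $\rho=0$, then stage $t$ is the unique SPLIT stage. In that case $m_{t+1}\ge-5.5$, and so $w_t(\pi,u)\ge-6$. This proves claim 2.

At belief $1$, every move has $m_t(1,u)\ge1$, by (5) if $t<T$ and directly if $t=T$. Hence $0\le m_t(1)\le\varepsilon_0$. By (3), the moves together have probability at most $\varepsilon_0$, so $|w_t(1)|\le21\varepsilon_0$. This proves claim 3.

Finally, claims 1 and 2 give $|\mathcal Ew_{t+1}-w_{t+1}|\le27\lambda$ and $|\mathcal Em_{t+1}-m_{t+1}|\le13\lambda$. At a position, $20\pi\le0.05$. By (1) and (2), the two errors in (4) are at most $0.05+0.027+21\varepsilon_0$ and $0.013+21\varepsilon_0$. ∎

## Appendix C: Proof of Lemma 5

Since $D_T=10^4L$, the move at time $T$ has $m_T[y,u]=(y-10L)/(500L)$. If $|y-10L|\ge L/2$, then by (3) the worse action has probability at most $10^{-3}$. Thus positions $y\le9.5L$ are on and positions $y\ge10.5L$ are off. In each class modulo $L$, take as edge the largest member not exceeding $9.5L$. It exceeds $8.5L$, so we obtain an $L$-front.

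Now let stage $t$ be REFINE$(h)$, and suppose time $t+1$ has a $2h$-front. Fix a class $\mathcal C$ modulo $h$. It is the union of two classes modulo $2h$. Let $e$ be the smaller of their edges. At time $t+1$:

- all positions of $\mathcal C$ up to $e$ are on;
- all positions among $e+4h,\ e+6h,\ e+8h,\dots$ are off;
- $w_{t+1}\ge0$, by Lemma 3.

We have $e+4h\le12L\le N_{t+1}$, so we may define
$$\mu=\min_{1\le\nu\le4}\big(\nu+w_{t+1}[e+\nu h]\big),\qquad k^*=\lfloor4.5-\mu\rfloor .$$
Then $1\le\mu\le4.1$, and so $0\le k^*\le3$. Consider a position $y\in\mathcal C$ at time $t$.

*Case 1: $y>e$.* Some move $j\le3$ lands on one of $e+4h,e+6h,\dots$. Hence $q(y)\le3-5+0.1<-1/2$.

*Case 2: $y=e-kh$ with $0\le k\le k^*$.* Let $\nu$ attain the minimum $\mu$. Then $k+\nu\le k+\mu\le4.5$, so the move $j=k+\nu$ is available. It gives $q(y)\le k+\mu-5\le-1/2$.

*Case 3: $y=e-kh$ with $k\ge k^*+2$.* Here $k+\mu>5.5$. A move $j\le k$ lands on a position that is on, so its term in $q(y)$ is at least $-5+6=1$. Any other move has $j=k+\nu$ with $1\le\nu\le4$, and its term is at least $k+\mu-5>1/2$. Hence $q(y)\ge1/2$.

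Put $e'=e-(k^*+2)h$. By Lemma 4, the positions of $\mathcal C$ at time $t$ are off up to $e'$ and on from $e'+2h$. Stage $t-1$ is NOT, which exchanges on and off. Finally,
$$10L\ge e'\ge(2L+10h)-5h=2L+5h.$$
So $e'$ is an edge for $\mathcal C$ at time $t-1$. ∎

## Appendix D: Proof of Lemma 6

Let $t$ be the SPLIT stage. We first show that it displays
$$S_0=[-6A,-3A]\cup\{0\}.$$
From position $y=z+4k$, move $j$ lands on a position that is off if $k+\kappa_j\ge1$, and on otherwise. By (4), $m_t[y,u]$ is within $0.2$ of $j-5$ in the first case, and at least $0.9$ in the second.

Let $u^*$ be the move with the least $j$ such that $k+\kappa_j\ge1$, or reset if there is no such $j$. Then $u^*$ beats every other action by at least $0.6$. By (3) and Lemma 3,
$$\big|w_t[y]-w_t[y,u^*]\big|\le54\varepsilon_0 .$$

- If $u^*$ is reset, then $y$ is off.
- If $j$ is odd, then $w_t[y,u^*]\ge7$, and $y$ is on.
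- If $j$ is even, then $u^*$ lands on a position $y'$ that is off at a NOT stage. Every move there has $w_{t+1}[y',u]\ge7$, so reset has probability greater than $1/2$ at $y'$. By (3), $\min_um_{t+1}[y',u]\ge-2\varepsilon_0$, and hence $|m_{t+1}[y']|\le2\varepsilon_0$. Since $\rho_j=0$, (4) shows that $y$ is off.

The index is $j=1$ exactly when $k=0$, and $j=3$ exactly when $-6A\le k\le-3A$. So stage $t$ displays $S_0$.

By Lemma 4, going backward through OR$(a)$ replaces a displayed set $S'$ by $S'\cup(S'-a)$. Going backward through AND$(a)$ replaces it by $S'\cap(S'-a)$. The intermediate stages also display sets. The first stage of block 4 therefore displays
$$\Big\{k:\ Q_1b_1\cdots Q_nb_n:\ k+\sum_ia_ib_i\in S_0\Big\}.$$

For $k>-3A$, the only part of $S_0$ that can be reached is $\{0\}$. The condition then says that $-k$ is winning.

For $k\le-3A$, only the interval $[-6A,-3A]$ can be reached. Applied to this interval, an existential step lowers the left end by $a_i$, and a universal step lowers the right end by $a_i$. No gap appears, because the two ends always differ by at least $2A$. The result is $[\ell,r]$. This proves (a).

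By Lemma 4, the first stage of block 3 displays the set of all $k$ with
$$k\in S,\qquad k+r-\ell\in S,\qquad k-\tau-\ell\in S.$$
The first condition gives $k\ge\ell$, and the third gives $k\le\ell+A$. Hence $r\le k+r-\ell\le r+A\le-2A$. The only element of $S$ in this range is $r$, so $k=\ell$. For $k=\ell$, the three conditions hold exactly when $-\tau\in S$, that is, when $\tau$ is winning. This proves (b). ∎

## Appendix E: Proof of Theorem 3

Let $K=\lceil320T^3/\varepsilon\rceil$, and let $\langle\pi\rangle$ denote $\pi$ rounded down to a multiple of $1/K$. Extend $c^i_t(\cdot,u)$ affinely to beliefs. It is then $40$-Lipschitz, while $F_t(\cdot,u)$ is $1$-Lipschitz.

Define an auxiliary game with observed state $\hat\pi\in\{0,1/K,\dots,1\}$ and costs $c^i_t(\hat\pi,u)$. With $b=F_t(\hat\pi,u)$, its next state is $\langle b\rangle$, $1$ or $0$, with probabilities $1-\lambda$, $\lambda b$ and $\lambda(1-b)$. We identify these outcomes with no announcement and the two possible announcements.

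Backward induction gives a pure subgame perfect table $g_t(\hat\pi)$. The costs and probabilities have a common denominator of polynomial length, and its $T$-th power is a denominator for all values. The computation therefore takes polynomial time.

*(a)* Start from $\hat\pi_1=\langle\pi_1\rangle$, update $\hat\pi_t$ along the actual history, and play $g_t(\hat\pi_t)$. After every reachable history, $|\hat\pi_t-\pi_t|\le T/K$.

For each action, the stage costs of the two games then differ by at most $40T/K$. Their outcome distributions differ by at most $2T/K$ in $\ell_1$ norm. Remaining costs are at most $20T$ in absolute value.

Take any profile, extended arbitrarily to unreachable histories. By backward induction, its remaining costs in the two games differ at every reachable history by at most
$$T\Big(\frac{40T}K+\frac{40T^2}K\Big)\le\frac\varepsilon4 .$$
Apply this both to $g$ and to a deviation from $g$. No deviation gains anything in the auxiliary game, so none gains more than $\varepsilon/2$ in the original game.

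*(b)* Put $J_{T+1}=0$ and
$$J_t(\pi,u)=c^1_t(\pi,u)+(\mathcal EJ_{t+1})(F_t(\pi,u)).$$
Let $J_t(\pi)$ be the minimum over $u$, except at even times in the zero-sum case, where it is the maximum. The operator $\mathcal E$ does not increase Lipschitz constants, so all these functions are $40T$-Lipschitz.

The auxiliary game computes the same recursion with rounding. Call its solution $\hat J$. Each stage adds an error of at most $40T/K$, which gives
$$\big|\hat J_t(\langle\pi\rangle,u)-J_t(\pi,u)\big|\le80T^2/K .$$
Hence the action $u=g_t(\langle\pi\rangle)$ satisfies $|J_t(\pi,u)-J_t(\pi)|\le\varepsilon/(2T)$. Let both controllers use this Markov rule.

Under any profile, the remaining cost of controller 1 equals
$$J_t(\pi_t)+\mathbb E\sum_{s\ge t}\big(J_s(\pi_s,U_s)-J_s(\pi_s)\big).$$
In a team, all terms of the sum are nonnegative. In a zero-sum game, they are nonnegative at odd times and nonpositive at even times. In either case, the proposed profile gives each controller a cost within $\varepsilon/2$ of its optimal value, and a deviator cannot improve on that value by more than $\varepsilon/2$.

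*(c)* Evaluate the backward induction of [1] depth first, always choosing the mover's first minimizing action. The choice depends only on the time and the belief. By [1, Theorem 3], the resulting profile is an exact CIMPE.

The recursion has depth $T$. Every belief and cost that occurs is at most $20T$ in absolute value, and is an integer polynomial of degree $O(T)$ in the queried belief and the data. Each therefore has polynomially many bits, and polynomial space suffices. ∎
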